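\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\overline{\mathrm{MSE}}}
\newcommand{\AoI}{\overline{\mathrm{AoI}}}
\newcommand{\MAF}{\mathrm{MAF}}

\begin{document}
\title{A Short Proof of the Separation Principle for Remote Fusion Estimation of Two Correlated Wiener Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sensors observe correlated Wiener processes and share a channel with random delay. Li and Uysal showed that the design of this system separates. A weighted sum of two samples is the best estimator, Maximum Age First (MAF) is the best scheduler, and a sampler that minimizes the Age of Information (AoI) also minimizes the long-term mean-square error (MSE). We derive all three statements from one scalar identity, which says that precisions add. The proof needs no fractional programming, no reduction between decision processes, and no exchange argument. It applies to a receiver that fuses the latest sample of each sensor and whose pulls do not depend on sample values. The sampling statement also needs bounded delays and waits, and correlation below one. The original statement is worded for a receiver that uses its entire history. For that receiver we prove that MAF remains optimal, and we show by examples that the other two statements fail.
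\end{abstract}

\section{Introduction}

\subsection{Motivation}
When one Wiener process is sampled at times that do not depend on its values, the MSE at the receiver equals the AoI \cite{sun}. With two correlated processes, each sample also carries information about the other process, and it is no longer clear that age is the right objective.

Li and Uysal \cite{LU} answered this question with a \emph{separation principle}. It consists of a fusion estimator (their Theorem~1), the optimality of MAF scheduling (Theorem~2), and the long-term equivalence of MSE and AoI under MAF (Theorem~3 and Corollary~1). Their argument inverts a covariance matrix, applies Dinkelbach's transform, and passes through three Markov decision processes (MDPs). It obtains MAF from a derivative calculation and an exchange argument with induction. The purpose of this paper is to replace this chain by a direct argument.

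\subsection{Related Work}
For age penalties, the separation of scheduling from sampling is due to Bedewy et al.\ \cite{bedewy}, who use the sample-path method of \cite{flows}. Our inequality \eqref{eq:gap} is the two-source case of their comparison. Ramakanth et al.\ \cite{rama} study correlated Wiener sources in discrete time and bound the Kalman error above and below by weighted ages.

The closest work is that of Li, Uysal, and Skoglund \cite{LUS}. They distinguish a receiver that keeps the latest sample of each source from one that keeps every sample, and they describe \cite{LU} as a result about the former. For that receiver they extend the agreement of the MSE and AoI optima to any number of sources, unequal variance rates, and unbounded waits. We do not reprove this extension. Their argument, as outlined in \cite[Sec.~III-A]{LUS}, has two parts. A matrix bound shows that the gain from fusion vanishes when ages stay bounded, and an error floor handles policies whose ages grow. The explanation that the growing variance of a sample hides recent changes is theirs, and our bound \eqref{eq:gain} is a scalar form of their first part. Our proof needs nothing like the second part, because monotonicity disposes of all other schedulers at once. They also show, with four sources, that age does not suffice under full history.

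\subsection{Contributions of This Work}
\begin{itemize}
\item \textbf{One identity:} Given the two latest samples, the residual variance $q$ of the stale source satisfies $1/q=1/\Gamma+\kappa/M$. Here $M$ is the newer time stamp, $\Gamma$ is the gap between the two stamps, and $\kappa=\rho^2/(1-\rho^2)$ for correlation $\rho<1$. This is textbook Gaussian regression once the right variable is isolated. It shows at sight that $q$ increases with $\Gamma$ and that $q\to\Gamma$ as $M\to\infty$. These two facts give the scheduling and sampling theorems.

\item \textbf{Pathwise conclusions:} For the latest-sample receiver with signal-independent pulls, MAF is optimal at every instant. If also $\rho<1$ and delays and waits are bounded, then under MAF the error is within $O(1/t)$ of the sum of the ages, uniformly over samplers. Theorems~2 and~3 of \cite{LU}, which concern explicit MDP costs, follow for those same costs and for all causal policies (Theorem~3 for $\rho<1$).

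\item \textbf{Scope:} The statements in \cite{LU} refer to the full history and allow $\rho=1$, whereas the proofs there condition on two samples and divide by $1-\rho^2$. Section~\ref{sec:full} settles the wider reading. The scheduling claim holds, and the estimator and equivalence claims are false in general. The main proof does not use that section.
\end{itemize}

\section{System Model and Problem Formulation}

\subsection{Correlated Sources}
Let $\mathbf W=(W^{(1)},W^{(2)})$ be a bivariate Wiener process with $\mathbf W_0=0$, unit variance rates, and correlation $\rho\in[0,1]$. Thus $\E[W^{(1)}_sW^{(2)}_t]=\rho\min\{s,t\}$.

\subsection{Network Model}
Packet $i\ge1$ is sampled from sensor $a_i\in\{1,2\}$ at time $S_i$ and delivered at $D_i=S_i+Y_i$. The receiver then waits for a time $Z_i\in\mathcal Z$, so that $S_{i+1}=D_i+Z_i$. We put $S_0=D_0=Y_0=0$.

The delays $Y_1,Y_2,\ldots\in\mathcal Y$ are i.i.d.\ and independent of $\mathbf W$, with $\mu=\E Y_1>0$ and $\sigma=\E Y_1^2$. In particular, $S_i\to\infty$ almost surely. As in \cite{LU}, the sets $\mathcal Y,\mathcal Z\subset[0,\infty)$ are bounded, but we do not need them to be finite. Let $L=\sup\mathcal Y+\sup\mathcal Z$.

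The receiver stores the time stamp of the latest sample of each sensor, initially $0$. The age $\Delta_m(t)$ is $t$ minus the stamp of sensor $m$. After packet $i$ is delivered, the stamps are $S_i$ and $S_i-\Gamma_i$, which defines the \emph{gap} $\Gamma_i\ge0$, with $\Gamma_0=0$. Hence, for $t\in[D_i,D_{i+1})$,
\begin{equation}\label{eq:age}
\Delta_1(t)+\Delta_2(t)=2(t-S_i)+\Gamma_i .
\end{equation}

\subsection{Sampling, Scheduling, and Estimating Policies}
At time $D_i$, a scheduler $\pi$ chooses $a_{i+1}$ and a sampler $f$ chooses $Z_i$. Both are causal and may use private randomness. The pair is \emph{signal-independent} if it does not read sample values, as is the case for all policies of the MDPs in \cite{LU}. A \emph{latest-sample estimator} $g$ may use the timing record so far and the latest value from each sensor. (Signal independence is natural here, since otherwise discarded values could be encoded in the waits \cite{LUS}.)

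The MAF scheduler pulls the sensor with the older stamp, breaking ties arbitrarily. As in \cite{LU,bedewy}, two schedulers use \emph{the same sampler} when they use the same waits. This comparison can always be implemented. The \emph{MAF version} of a policy runs that policy in the background on the observed delays, copies its waits, and schedules by MAF. If the background policy reads values, it is fed a privately simulated copy of $\mathbf W$. The background run has the law of the original, and the two runs share all times $S_i$ and $D_i$.

\subsection{Problem Formulation}
Define
\begin{align*}
\MSE(g,\pi,f)&=\limsup_{T\to\infty}\frac1T\,\E\!\int_0^T\|\mathbf W_t-\hat{\mathbf W}_t\|^2\,dt,\\
\AoI(\pi,f)&=\limsup_{T\to\infty}\frac1T\,\E\!\int_0^T\bigl(\Delta_1(t)+\Delta_2(t)\bigr)dt.
\end{align*}

\begin{problem}\label{prob}
Minimize $\MSE(g,\pi,f)$ over latest-sample estimators $g$ and signal-independent pairs $(\pi,f)$.
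\end{problem}

\section{Optimal Estimating, Scheduling, and Sampling}

Our results are numbered to match their counterparts in \cite{LU}.

\subsection{Precisions Add}
For $\rho<1$ and $0<\Gamma\le M$, define $q=q(\Gamma,M)$ by
\begin{equation}\label{eq:key}
\boxed{\ \frac1q=\frac1\Gamma+\frac\kappa M\ },\qquad \kappa=\frac{\rho^2}{1-\rho^2}.
\end{equation}
Put $q=0$ if $\Gamma=0$ or $\rho=1$. For $t\in[D_i,D_{i+1})$, let
\begin{equation}\label{eq:eps}
\epsilon(t)=2(t-S_i)+q(\Gamma_i,S_i).
\end{equation}

\begin{theorem}[Fusion estimator]\label{th:est}
Let $\rho\in[0,1]$ and let $(\pi,f)$ be signal-independent. At time $t$, let $V=W^{(a)}_M$ be the newer and $V'=W^{(b)}_{M-\Gamma}$ the older of the two latest samples, where $\{a,b\}=\{1,2\}$. The best latest-sample estimator $g^\star$ is
\begin{equation}\label{eq:est}
\hat W^{(a)}_t=V,\qquad \hat W^{(b)}_t=V'+Q\,(V-\rho V'),
\end{equation}
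where $Q=\rho\Gamma/(\rho^2\Gamma+(1-\rho^2)M)$, and $Q=0$ if $\Gamma=0$. Its MSE, given the timing record, is $\epsilon(t)$.
\end{theorem}

\begin{proof}
The timing record is independent of $\mathbf W$, so we may treat it as fixed. The Gaussian process $N=W^{(a)}-\rho W^{(b)}$ is uncorrelated with $W^{(b)}$, hence independent of it, and $N_M$ has variance $(1-\rho^2)M$. The only unknown part of $\mathbf W_M$ is the increment $X=W^{(b)}_M-V'$, which has variance $\Gamma$. Now
\[
V-\rho V'=\rho X+N_M ,
\]
and $V'$, $X$, $N_M$ are independent. So the data amount to one measurement of $X$ in independent Gaussian noise, together with the irrelevant variable $V'$.

By scalar regression, the conditional mean of $X$ is $Q(V-\rho V')$. Its conditional precision (inverse variance) is the prior precision $1/\Gamma$ plus the measurement precision $\rho^2/((1-\rho^2)M)$, which is \eqref{eq:key}. If $\Gamma=0$ or $\rho=1$, then $X$ is known exactly. Finally, $\mathbf W_t-\mathbf W_M$ is centered and independent of the past, so it adds $2(t-M)$ to the error.
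\end{proof}

The weights $1-\rho Q$ and $Q$ in \eqref{eq:est} are the fusion weights of \cite{LU}, and $\epsilon(t)$ is the error in \cite[Eq.~(17)]{LU}.

\subsection{MAF Is Optimal at Every Instant}
The MDPs of \cite{LU} use two one-step costs with a parameter $\lambda$. They are $c_\lambda(i)=C_i(q(\Gamma_i,S_i))$ and $\psi_\lambda(i)=C_i(\Gamma_i)$, where
\begin{equation}\label{eq:cost}
C_i(x)=\sigma+\mu Z_i+(Z_i+\mu)(2Y_i+Z_i+x-\lambda).
\end{equation}
These are the conditional means of the integrals of $\epsilon-\lambda$ and $\Delta_1+\Delta_2-\lambda$ over $[D_i,D_{i+1})$.

\begin{theorem}[Optimality of MAF]\label{th:maf}
Let $\rho\in[0,1]$, and fix any sequences of delays and waits, bounded or not. Among all schedules, MAF minimizes $\epsilon(t)$ and $\Delta_1(t)+\Delta_2(t)$ for every $t$, and $c_\lambda(i)$ for every $i$ and $\lambda$. In particular, for any given sampler it minimizes their expected long-term averages.
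\end{theorem}

\begin{proof}
Packet $i$ overwrites one of the stamps $S_{i-1}$ and $S_{i-1}-\Gamma_{i-1}$ by $S_i$. The surviving stamp is at most $S_{i-1}$. It equals $S_{i-1}$ under MAF, which overwrites the older one. Hence
\begin{equation}\label{eq:gap}
\Gamma_i\ge S_i-S_{i-1},\quad\text{with equality under MAF}.
\end{equation}
The three quantities depend on the schedule only through $\Gamma_i$. By \eqref{eq:age}, \eqref{eq:key}, \eqref{eq:eps}, and \eqref{eq:cost}, they are nondecreasing in $\Gamma_i$.
\end{proof}

\subsection{The Gain from Fusion Vanishes}

\begin{theorem}[Equivalence of costs]\label{th:eq}
Let $\rho<1$, with delays and waits bounded as in Section~II. Under MAF and any causal sampler, almost surely,
\begin{equation}\label{eq:pointwise}
0\le\Delta_1(t)+\Delta_2(t)-\epsilon(t)\le\frac{\kappa L^2}{t-2L}\quad(t>2L).
\end{equation}
Moreover, for every $\lambda$,
\begin{equation}\label{eq:mdp}
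\lim_{n\to\infty}\frac1n\sum_{i=0}^{n-1}\E\bigl[\psi_\lambda(i)-c_\lambda(i)\bigr]=0 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:key}, $q\le\Gamma$ and $\Gamma-q=\kappa\Gamma q/M$. By \eqref{eq:gap}, $\Gamma_i=Y_{i-1}+Z_{i-1}\le L$ for $i\ge1$. So the gain $G_i=\Gamma_i-q(\Gamma_i,S_i)$ lies in $[0,L]$, and
\begin{equation}\label{eq:gain}
G_i\le\kappa L^2/S_i\quad\text{whenever }S_i>0 .
\end{equation}
On $[D_i,D_{i+1})$ we have $\Delta_1+\Delta_2-\epsilon=G_i$ and $t-S_i\le Y_i+Z_i+Y_{i+1}\le2L$. This gives \eqref{eq:pointwise}. Also, $\psi_\lambda(i)-c_\lambda(i)=(Z_i+\mu)G_i$ is bounded and tends to $0$ almost surely. Its mean therefore tends to $0$, which gives \eqref{eq:mdp}.
\end{proof}

\emph{Remark.} The expression for $q$ printed in \cite[Eq.~(29)]{LU} is a slightly different function $H$, which satisfies $1/H=1/\Gamma+\kappa/(M+\Gamma)$. It is nondecreasing in $\Gamma$, and $q\le H\le\Gamma$. So the statements about $c_\lambda$ above hold for $H$ as well.

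\subsection{Age-Optimal Sampling Is MSE-Optimal}

\begin{corollary}[Separation principle]\label{cor}
Let $\rho<1$, with bounded delays and waits. For every triple $(g,\pi,f)$ in Problem~\ref{prob},
\begin{equation}\label{eq:chain}
\MSE(g,\pi,f)\ge\MSE(g^\star,\MAF,f)=\AoI(\MAF,f).
\end{equation}
Hence the optimal value of Problem~\ref{prob} is $\inf_{\pi,f}\AoI(\pi,f)$, and $(g^\star,\MAF,f)$ solves Problem~\ref{prob} if and only if $f$ minimizes $\AoI(\MAF,\cdot)$.
\end{corollary}

\begin{proof}
The inequality follows from Theorems~\ref{th:est} and~\ref{th:maf}. The equality holds because the difference in \eqref{eq:pointwise} is at most $L$ at all times and tends to $0$ uniformly. Take infima, and use $\AoI(\pi,f)\ge\AoI(\MAF,f)$ from Theorem~\ref{th:maf}.
\end{proof}

This completes the proof of the separation principle.

\section{Full History and Perfect Correlation}\label{sec:full}
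We now let the estimator be the conditional mean given \emph{all} delivered samples, and we let the policy read their values. This is the literal wording of \cite{LU}.

\begin{proposition}\label{prop}
For the full-history receiver:
\begin{enumerate}
\item For $\rho\in[0,1]$ and every causal policy, the MAF version has no larger MSE at any time.
\item Let $\rho>0$, $\mathcal Y=\{1\}$, and $\mathcal Z=\{0\}$. Under MAF, $\MSE\le3+\sqrt{1-\rho^2}<4=\AoI$.
\item Let $\sqrt{1-\rho^2}<1/75$, let the delays be uniform on $\{1,4\}$, and let $\mathcal Z=\{0,1\}$. Then MAF with zero waits minimizes $\AoI$ but does not minimize $\MSE$.
\end{enumerate}
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

Part~1 extends the optimality of MAF to the full history. For $0<\rho<1$, part~2 and \eqref{eq:chain} show that \eqref{eq:est} is not the full-history conditional mean. Part~3 shows that an age-optimal sampler need not be MSE-optimal for this receiver.

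At $\rho=1$ the two receivers have the same error, so parts~2 and~3 also show that Corollary~\ref{cor} needs $\rho<1$. So does \eqref{eq:mdp}: in the setting of part~2 with $\rho=1$, the summand equals $1$ for all $i\ge2$.

\section{Conclusion}
For the latest-sample receiver, the separation principle rests on identity \eqref{eq:key} and on the fact that MAF minimizes the gap between the two time stamps. When $\rho<1$ and delays and waits are bounded, the same identity makes the gain from fusion vanish under MAF, so signal-independent sampling reduces to age minimization. With full history MAF is still optimal for two sensors, but that reduction can fail. We have not determined the optimal sampler in that case.

\appendix[Proof of Proposition~\ref{prop}]

\emph{The error.} We use the Kalman recursion, as in \cite{rama,LUS}; here it is scalar. Fix the delays and the private randomness, and write $\tau_i=S_i-S_{i-1}$. We claim that, given the first $i$ samples, $\mathbf W_{S_i}$ is Gaussian, with coordinate $a_i$ known and with variance $P_i$ in the other coordinate. Here $P_0=0$, $a_0$ is arbitrary, and
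\[
P_i=\begin{cases}
(1-\rho^2)\tau_i+P_{i-1},& a_i=a_{i-1},\\
F(P_{i-1},\tau_i),& a_i\ne a_{i-1},
\end{cases}
\]
where, with $0/0=0$,
\[
F(P,\tau)=(1-\rho^2)\tau+\rho^2\frac{\tau P}{\tau+P}.
\]
Indeed, the first $i-1$ samples determine $a_i$ and $\tau_i$. By induction and the strong Markov property, given these samples, $\mathbf W_{S_i}$ is Gaussian with covariance
\[
\begin{pmatrix}\tau_i&\rho\tau_i\\ \rho\tau_i&\tau_i+P_{i-1}\end{pmatrix},
\]
where coordinate $a_{i-1}$ is listed first. Conditioning on one coordinate gives the claim.

The first $i$ samples also determine whether $t\in[D_i,D_{i+1})$. On that event the conditional mean of $\mathbf W_t$ depends only on delivered data, and its conditional MSE is
\begin{equation}\label{eq:full}
2(t-S_i)+P_i .
\end{equation}

\emph{Part 1.} The function $F$ is nondecreasing in each argument, and $F(P,\tau)\le(1-\rho^2)\tau+P$. So every schedule has $P_i\ge F(P_{i-1},\tau_i)$. MAF attains equality: it switches sensors unless $\Gamma_{i-1}=0$, and in that case $P_{i-1}=0$ and the two formulas agree. By induction, MAF minimizes every $P_i$ for given sampling times. Now apply \eqref{eq:full}.

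\emph{Part 2.} Put $r=\sqrt{1-\rho^2}$. Since $F(rL,L)=rL$ and $\tau_i\le L$, induction gives, under MAF,
\begin{equation}\label{eq:Pbound}
0\le P_i\le rL .
\end{equation}
In this example $L=1$, the time average of $2(t-S_i)$ is $3$, and $\Gamma_i=1$ for $i\ge2$. The claim follows from \eqref{eq:age} and \eqref{eq:full}.

\emph{Part 3.} Here $\mu=5/2$, $\sigma=17/2$, and $L=5$. We first minimize $\AoI$. By Theorem~\ref{th:maf} we may assume MAF, so that $\Gamma_i=Y_{i-1}+Z_{i-1}$. With $\lambda=3\mu+\sigma/\mu$, \eqref{eq:cost} becomes, for $i\ge2$,
\begin{align*}
\psi_\lambda(i)={}&\mu(2Y_i+Y_{i-1}-3\mu)+\mu(Z_{i-1}-Z_i)\\
&+Z_i\bigl(2Y_i+Z_i+\Gamma_i-17/5\bigr).
\end{align*}
Let $n$ be the first index with $D_n>T$. This is a bounded stopping time, and the ages are bounded, so
\[
\E\int_0^T(\Delta_1+\Delta_2-\lambda)\,dt=\E\sum_{2\le i<n}\psi_\lambda(i)+O(1).
\]
The first terms of $\psi_\lambda(i)$ sum to $3\mu\sum_{i=1}^n(Y_i-\mu)+O(1)$, whose mean is $O(1)$ by Wald's identity. The second terms telescope. The third term vanishes if $Z_i=0$. It is positive if $Z_i=1$, since then $2Y_i+Z_i+\Gamma_i\ge4$. Hence $\AoI\ge\lambda$, with equality for zero waits.

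Next, let $Z_i$ be a fixed function of $Y_i$. By the law of large numbers and bounded convergence, the expected time average of $2(t-S_i)$ tends to
\[
\frac{\E\bigl[\sigma+\mu Z_1+(Z_1+\mu)(2Y_1+Z_1)\bigr]}{\E[Z_1+\mu]} .
\]
This equals $42/5$ for zero waits. It equals $25/3$ for the rule that takes $Z_i=1$ exactly when $Y_i=1$. By \eqref{eq:full} and \eqref{eq:Pbound}, zero waits give $\MSE\ge42/5$, while the second rule gives $\MSE\le25/3+5r$. The latter is smaller than $42/5$ when $r<1/75$. \hfill$\blacksquare$

\end{document}
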